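# An Elementary Proof of the Consistency of the Eigenrange Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The eigenrange method of Kharouf, Rebafka and Sokolovska estimates the dimension of a signal from the spread of the sample eigenvalues. Its consistency was deduced from theorems on outliers and on the $n^{-2/3}$ fluctuations of extreme eigenvalues. This note gives an elementary proof that uses neither. The samples are added one at a time, and the traces of three powers of a real resolvent are followed along a straight line. One martingale estimate then controls both edges of the noise spectrum and separates the spikes from it. We assume that the dimension $p$ is proportional to the sample size $n$, that the spikes exceed the detection threshold, and that the noise has i.i.d. entries with known variance and finite fourth moment. Every tolerance $d_n\to0$ with $n^{2/3}d_n\to\infty$ is covered, provided the estimator uses the ratio $p/n$ up to an error $o(d_n)$.**

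## I. Introduction

Before noisy data can be projected onto their signal subspace, the dimension of that subspace has to be estimated. When the number of features is comparable with the sample size, random matrix theory suggests several rules. One may test the leading eigenvalues in turn [13] or inspect the gaps between them [17]. The eigenrange method [12] discards leading eigenvalues until the rest fit in an interval as long as the Marchenko–Pastur support, up to a tolerance $d_n$.

Theorem 1 of [12] states that this rule is consistent whenever $d_n\to0$ and $n^{2/3}d_n\to\infty$. It is deduced in a few lines from the limits of the spiked eigenvalues [3] and from the tightness of the extreme noise eigenvalues at scale $n^{-2/3}$ [5], [9]. These quoted results contain the difficulty. For non-Gaussian noise, the scale $n^{-2/3}$ is known through the combinatorics of high moments [11], through local laws and comparison with a Gaussian model [18], [10], or through local laws and loop equations [14]. Further work is needed to accommodate the spikes [5], [6]. Rigidity bounds that lose a factor $n^\varepsilon$ do not suffice, since $n^{2/3}d_n$ may diverge arbitrarily slowly.

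We replace all these inputs by one proposition with a short direct proof. *Along a suitable line, the traces of the first three powers of the resolvent satisfy a closed recursion, because the third trace bounds all the higher ones.* The tools are the Sherman–Morrison formula, the min-max principle, and the inequalities of Doob and Burkholder. The only result of random matrix theory that we quote is the global Marchenko–Pastur law, used once for a bound without a rate. Our text is longer than the deduction in [12]. The simplification concerns the complete argument, inputs included.

The barrier method is due to Batson, Spielman and Srivastava [4], and was applied to random matrices in [19]. The closest earlier work is by Chafaï and Tikhomirov [8]. They used the method to prove convergence of the extreme eigenvalues, and asked whether it can reach the Tracy–Widom scale. Webb and Lynch-Davies [21] recently combined the trace and the Frobenius norm of the resolvent to bound the extreme singular values of sub-Gaussian matrices, at a precision corresponding to $n^{-1/2}$ here. Following a resolvent along a characteristic until a stopping time is familiar from continuous matrix flows [20], [1], [15]. The ingredient we add is the closed system of three traces, which reaches $n^{-2/3}$ for outward deviations.

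Section II states the barrier bound and derives consistency from it. Section III proves the bound, and Section IV concludes.

## II. The eigenrange estimator and its consistency

### A. Spiked population model

The observations $y_1,\dots,y_n\in\mathbb R^p$ are independent copies of

$$\mathbf y=\Sigma^{1/2}\mathbf x+\mathbf e,\qquad \Sigma=V\operatorname{diag}(\alpha_1,\dots,\alpha_r)V^\top. \tag{1}$$

Here $V$ is a deterministic $p\times r$ matrix with orthonormal columns. The rank $r$ and the numbers $\alpha_1\ge\dots\ge\alpha_r>0$ are fixed. The vectors $\mathbf x$ and $\mathbf e$ are independent. The entries of $\mathbf x$ are i.i.d. with mean $0$ and variance $1$. Those of $\mathbf e$ are i.i.d. with mean $0$, variance $\sigma^2$ and finite fourth moment. Neither entry law depends on $n$, and $p/n\to c\in(0,\infty)$.

Write $\Lambda=\operatorname{diag}(\sqrt{\alpha_l})$. The data matrix is $Y=V\Lambda F+E$, where $F$ has columns $V^\top x_i$ and $E$ has columns $e_i$. With $\Pi=I-\mathbf 1\mathbf 1^\top/n$, the sample covariance matrix is $\hat R=Y\Pi Y^\top/n$. Its eigenvalues are $\hat\lambda_1\ge\dots\ge\hat\lambda_p$, and its rank is at most $m=\min(p,n-1)$.

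We write $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue, and "w.h.p." for "with probability tending to one".

### B. The estimator when $\sigma^2$ is known

Let $\gamma=\gamma_n$ be the value used for the ratio of dimensions, for instance $p/n$ or $c$. Put

$$a=\sigma^2(1-\sqrt\gamma)^2,\qquad b=\sigma^2(1+\sqrt\gamma)^2,\qquad \delta_l=\hat\lambda_{l+1}-\hat\lambda_m .$$

The eigenrange estimator is

$$\hat r^{\rm range}=\min\{l\ge0:\ \delta_l<b-a+d_n\}. \tag{2}$$

### C. A barrier for the noise eigenvalues

Fix finitely many laws with mean $0$, variance $1$ and finite fourth moment. Call a random vector $z\in\mathbb R^N$ *admissible* if $z=Q^\top w$, where:

- $Q$ is a deterministic matrix with orthonormal columns;
- $w$ has independent entries, each following one of these laws, except that the first entry may be the constant $1$.

**Proposition 1.** *Let $z_1,\dots,z_L$ be i.i.d. admissible vectors in $\mathbb R^N$, and let $A_k=\sum_{i\le k}z_iz_i^\top$. Let $M>L$ be real. Suppose that $L/n$, $M/n$ and $N/n$ stay in a compact subset of $(0,\infty)$, and that $(M-L)/n^{2/3}\to\infty$. For $t=\pm\sqrt{N/M}$ put*

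$$u=(1+t)(L+Mt)=(\sqrt N\pm\sqrt L)^2+t(\sqrt M-\sqrt L)^2. \tag{3}$$

*(i) For the plus sign, $\lambda_1(A_L)<u$ w.h.p. Moreover, for deterministic unit vectors $v$,*

$$(1+t)Mt\;v^\top(uI-A_L)^{-1}v\longrightarrow1\quad\text{in probability.}$$

*(ii) For the minus sign, if $N>M$, then $\lambda_L(A_L)>u$ w.h.p.*

*These statements are uniform in $Q$ and $v$.*

### D. Consistency

**Theorem 1.** *In model (1), suppose that $\alpha_l>\sigma^2\sqrt c$ for $l=1,\dots,r$. Let $d_n\to0$, $n^{2/3}d_n\to\infty$ and $\gamma-p/n=o(d_n)$. Then*

$$\mathbb P(\hat r^{\rm range}=r)\longrightarrow1 .$$

*Proof.* By scaling, take $\sigma=1$. Put $h=n^{5/6}d_n^{1/4}$, so that $h/n^{2/3}\to\infty$ and $h^2/n=o(nd_n)$. When $M=L+h$, the last term of (3) is therefore $o(nd_n)$.

*Step 1: $\hat\lambda_{r+1}\le b+o(d_n)$ w.h.p.* The matrix $Y\Pi-E\Pi$ has rank at most $r$. Hence $n\hat\lambda_{r+1}\le\lambda_1(EE^\top)$, by Weyl's inequality for singular values. Apply Proposition 1(i) to the columns of $E$, with $M=n+h$.

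*Step 2: $\hat\lambda_m\ge a-o(d_n)$ w.h.p.* We project the signal away.

If $p<n$, condition on $F$. Let $Q$ have $N=n-r-1$ orthonormal columns, orthogonal to $\mathbf 1$ and to the rows of $F$. Then
$$n\hat R\succeq YQQ^\top Y^\top=EQQ^\top E^\top.$$

If $p\ge n$, let $Q$ have $N=p-r$ orthonormal columns, orthogonal to those of $V$. Now $n\hat\lambda_m$ is the smallest eigenvalue of the compression of $Y^\top Y$ to $\mathbf 1^\perp$, and
$$Y^\top Y\succeq Y^\top QQ^\top Y=E^\top QQ^\top E.$$

In both cases, $n\hat\lambda_m$ is at least the smallest eigenvalue of the Gram matrix of $L=\min(p,n)$ i.i.d. admissible vectors in $\mathbb R^N$. Also $(\sqrt N-\sqrt L)^2=na+o(nd_n)$. If $N>L+h$, apply Proposition 1(ii) with $M=L+h$. Otherwise $|p-n|=O(h)$, so $a=o(d_n)$ and the claim is trivial.

*Step 3: for each $\varepsilon>0$, $\hat\lambda_m\le a+\varepsilon$ w.h.p.* We use the Marchenko–Pastur theorem [16], [2, Ch. 3]. It states that the empirical distribution of the $\min(p,n)$ largest eigenvalues of $EE^\top/n$ converges weakly, in probability, to a law with support $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. So w.h.p. a positive fraction of these eigenvalues lie below $a+\varepsilon$. Since $Y\Pi-E$ has rank at most $r+1$, we have $n\hat\lambda_m\le\lambda_{m-r-1}(EE^\top)$, and the claim follows.

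*Step 4: if $r\ge1$, there is a constant $\kappa>0$ such that $\hat\lambda_r>b+\kappa$ w.h.p.* As in [6], we append the signal to the noise. We also append a constant, which accounts for the centring. Reducing outliers to a fixed-size block of the resolvent is standard; see [5].

Assume first that the entries of $\mathbf x$ are bounded. Then the vectors $z_i=(1,V^\top x_i,e_i)$ are admissible, with $N=p+r+1$. Fix $\beta\in(\sqrt c,\alpha_r)$. Apply Proposition 1(i) with $L=n$ and $M=\beta^2n^2/N$, noting that $M/n\to\beta^2/c>1$. Then $Mt=\beta n$ and

$$\frac un=(1+t)(1+\beta)\longrightarrow(1+\sqrt c)^2+\frac{(\beta-\sqrt c)^2}{\beta}. \tag{4}$$

Let $R=(uI-A_n)^{-1}$. Let $U$ be the $N\times(2r+1)$ matrix with orthonormal columns defined by $U^\top(\mu,f,v)=(\mu,f,V^\top v)$. By polarization,

$$(U^\top RU)^{-1}=(1+t)\beta n\,\big(I+o_{\mathbb P}(1)\big).$$

For $(\mu,s)\in\mathbb R\times\mathbb R^r$, put $\psi=(\mu,\Lambda s,s)$ and $\zeta=RU(U^\top RU)^{-1}\psi$. Since $U^\top\zeta=\psi$, we can write $\zeta=(\mu,\Lambda V^\top v,v)$, where $v\in\mathbb R^p$ depends linearly on $(\mu,s)$ and $V^\top v=s$. Thus

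$$\zeta^\top z_i=\mu+v^\top y_i,\qquad \zeta^\top(uI-A_n)\zeta=\psi^\top(U^\top RU)^{-1}\psi .$$

It follows that, uniformly in $(\mu,s)$,

$$\begin{aligned}\sum_{i=1}^n(\mu+v^\top y_i)^2-u|v|^2&=u\big(\mu^2+|\Lambda s|^2\big)-\psi^\top(U^\top RU)^{-1}\psi\\&=(1+t)n\Big[\mu^2+\sum_{l=1}^r(\alpha_l-\beta)s_l^2+o_{\mathbb P}(1)|\psi|^2\Big].\end{aligned}$$

W.h.p. this quadratic form in $(\mu,s)$ is positive definite. Let $\bar y$ be the sample mean. The linear condition $\mu=-v^\top\bar y$ defines a subspace of dimension at least $r$, on whose nonzero elements $n\,v^\top\hat Rv>u|v|^2$. In particular, $(\mu,s)\mapsto v$ is injective there. The min-max principle gives $\hat\lambda_r>u/n$, and (4) proves the claim.

For general $\mathbf x$, truncate, centre and rescale its entries, changing each by at most $\varepsilon$ in $L^2$. The new data matrix $Y'$ satisfies $\mathbb E\|Y-Y'\|_F^2\le n\varepsilon^2\operatorname{tr}\Sigma$. Hence $\hat\lambda_r^{1/2}$ changes by $O(\varepsilon)$ in $L^2$. The limit (4) does not depend on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim for any $\kappa<(\beta-\sqrt c)^2/\beta$.

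*Conclusion.* By Steps 1 and 2, $\delta_r<b-a+d_n$ w.h.p. If $r\ge1$, Steps 3 and 4 give $\delta_{r-1}>b-a+\kappa/2>b-a+d_n$ w.h.p. As $\delta_l$ is nonincreasing in $l$, we get $\hat r^{\rm range}=r$ w.h.p. □

Under the same hypotheses, Steps 1 and 4 show that the threshold estimator $\#\{l:\hat\lambda_l>b+d_n\}$ of [12] is consistent too.

### E. Comparison with the original statement

In [12], "almost surely" is defined to mean "with probability tending to one", so the two conclusions agree. Three points are left implicit there, and each has to be specified for the statement to hold.

1) *Moments.* The moment condition on the noise is not spelled out. We use i.i.d. entries with finite fourth moment, as in [3], whereas the Wishart results of [5] assume sub-exponential tails. Finite variance is not enough. If the tail of the noise is of order $s^{-3}$, the $2r+2$ largest entries of $E$ are of order $n^{2/3}$ and w.h.p. lie in distinct rows and columns. Then $\hat\lambda_{r+1}\to\infty$ in probability, while Step 3 remains valid.

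2) *The ratio.* With $\gamma=p/n$, no rate is required for $p/n\to c$. With $\gamma=c$, we require $p/n-c=o(d_n)$. This is weaker than the rate $O(n^{-2/3})$ implicit in the edge estimates [12, (7)]. Some rate is necessary. For Gaussian noise with $\sigma=1$, $r=0$ and $c<1$, we have $\delta_0=4\sqrt{p/n}+O_{\mathbb P}(n^{-2/3})$ by [11]. The estimator then fails if $p/n-c\sim n^{-1/3}$ and $d_n=n^{-1/2}$.

3) *The last eigenvalue.* In [12], $\hat\lambda_m$ is described as the smallest nonzero eigenvalue, with $m=\min(p,n)$. Centring forces $\hat\lambda_n=0$ when $p\ge n$, so the intended index is $\min(p,n-1)$.

## III. Proof of the barrier bound

Throughout, $n$ is large. Implied constants depend only on the entry laws and on the bounds for $L/n$, $M/n$ and $N/n$.

### A. Quadratic forms

For a symmetric $N\times N$ matrix $B$, let $\operatorname{dg}B$ be the vector of diagonal entries of $QBQ^\top$. Note that $|\operatorname{dg}B|\le\|B\|_F$. The following lemma is standard; compare [8, Proposition 1.4].

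**Lemma 1.** *Let $z$ be admissible and $\Delta=z^\top Bz-\operatorname{tr}B$. Then $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=O(\|B\|_F^2)$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$\mathbb P(|\Delta|>1/4)\le\varepsilon|\operatorname{dg}B|^2+C_\varepsilon\|B\|_F^4 .$$

*Proof.* The matrix $B'=QBQ^\top$ has the same trace and Frobenius norm as $B$, and

$$\Delta=\sum_iB'_{ii}(w_i^2-1)+2\sum_{j\ge2}w_j\sum_{i<j}B'_{ij}w_i .$$

By the inequalities of Burkholder [7] and Minkowski, the increments $\eta_j$ of a martingale, including its initial value, satisfy $\|\sum\eta_j\|_4^2\le C\sum\|\eta_j\|_4^2$. Applied twice, this bounds the $L^4$ norm of the double sum by $O(\|B\|_F)$. The first sum has independent centred terms, so the mean and variance claims follow.

Next, split each $w_i^2-1$ into a bounded centred part and a centred part of variance at most $\varepsilon/64$. This gives $\Delta=\Delta'+\Delta''$, where $\mathbb E\Delta'^2\le\varepsilon|\operatorname{dg}B|^2/64$ and $\mathbb E\Delta''^4\le C'_\varepsilon\|B\|_F^4$. Apply Markov's inequality to each part at level $1/8$. □

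### B. Three traces

We treat both signs together, so either $t>0$ or $t<-1$. For $0\le k\le L$ define

$$G_k=\Big((k+Mt)I-\frac{A_k}{1+t}\Big)^{-1},\qquad \tau_k=M-k,\qquad g_k=\frac{n^{1/3}}{\tau_k}.$$

Then $G_0=I/(Mt)$ and $G_L=(1+t)(uI-A_L)^{-1}$. We drop the index $k$ when no confusion can arise. Put $\rho=n^{1/3}(M-L)^{-1/2}$, which tends to $0$. Since $M-L\le\tau\le M$,

$$\tau^{-3/4}\le g\le\tau^{-1/2}. \tag{5}$$

Let $S_j=\operatorname{tr}G^j$. For $j=1,2,3$, we compare $S_j$ with

$$\bar S_1=t,\qquad\bar S_2=\frac1\tau,\qquad\bar S_3=\frac{k+M/t}{\tau^3},$$

and we write $D_j=S_j-\bar S_j$ and $\xi_j=D_j/g^j$. All three differences vanish at $k=0$, because $N=Mt^2$.

The targets solve $\bar S_1'=0$, $\bar S_2'=\bar S_2^2$ and $\bar S_3'=3\bar S_2\bar S_3+\bar S_2^3$ as functions of $k$. These equations will appear as the leading terms of the recursion. The solution blows up at time $M$, and we stop at the earlier time $L$.

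Call time $k$ *regular* if $G_k$ exists and two conditions hold:

- *Signs:* $G_k$ is positive definite if $t>0$, and has exactly $k$ positive eigenvalues if $t<-1$.
- *Traces:* $|\xi_j|\le1$ for $j=1,2,3$.

Suppose that $k$ is regular. If $t<-1$, then, since $A_k$ has rank at most $k$, the $N-k$ negative eigenvalues of $G$ all equal $1/(k+Mt)$. They have modulus at most $1/\tau$. For either sign, therefore, $\operatorname{tr}|G|^3\le S_3+2N/\tau^3=O(g^3)$. Hence

$$\|G\|=O(g),\qquad \operatorname{tr}|G|^j=O(g^j)\quad(j\ge3),\qquad S_2\le2/\tau. \tag{6}$$

This is what closes the system.

### C. One step

Fix a regular time $k<L$ and condition on $z_1,\dots,z_k$. Put $z=z_{k+1}$ and

$$H=(G^{-1}+I)^{-1},\qquad T_j=\operatorname{tr}H^j,\qquad q_j=z^\top H^jz,\qquad\Delta_j=q_j-T_j .$$

Since $H=G(I+G)^{-1}$, (6) gives

$$T_j=S_j-jS_{j+1}+O(g^{j+2})\qquad(j\ge1). \tag{7}$$

By Lemma 1, each $\Delta_j$ is centred, with $\mathbb E\Delta_1^2=O(1/\tau)$ and $\mathbb E\Delta_j^2=O(g^{2j})$ for $j\ge2$. Consider the event

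$$\mathcal C=\mathcal C_k=\{|\Delta_1|\le1/4,\ |\Delta_2|\le g\}.$$

Its complement has probability $O(1/\tau)$, by Chebyshev's inequality and (5).

Write $\|Z\|_{\mathcal C}=\mathbb E[Z^2;\mathcal C]^{1/2}$. We use the notation

$$Z=\mathcal N(s)\quad\text{for}\quad\|Z\|_{\mathcal C}=O(s)\ \text{ and }\ \mathbb E[Z;\mathcal C]=O(s\tau^{-1/2}).$$

Call $W$ *small* if $W=O(1)$ on $\mathcal C$ and $\|W\|_{\mathcal C}=O(\tau^{-1/2})$. The Cauchy–Schwarz inequality gives three rules.

(a) If $Z$ is centred with variance $O(s^2)$, then $Z=\mathcal N(s)$. Indeed, $\mathbb E[Z;\mathcal C]=-\mathbb E[Z;\mathcal C^c]$.

(b) If $\|Z\|_{\mathcal C}=O(s\tau^{-1/2})$, in particular if $\|Z\|_{\mathcal C}=O(sg)$, then $Z=\mathcal N(s)$.

(c) If $W$ is small and $\|Z\|_{\mathcal C}=O(s)$, then $WZ=\mathcal N(s)$.

**Lemma 2.** *On $\mathcal C$, the matrix $G_{k+1}$ exists and satisfies the sign condition. Moreover,*

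$$\xi_j(k+1)-\xi_j(k)=\mathcal N(g),\qquad j=1,2,3, \tag{8}$$

*and for every deterministic vector $v$,*

$$v^\top(G_{k+1}-G_k)v=\mathcal N(|G_kv|^2). \tag{9}$$

*Proof.* By (7), $q_1-t=\Delta_1+D_1+O(1/\tau)$. So on $\mathcal C$ we have $|q_1-t|\le1/2$, and

$$\omega:=\frac1{1+t-q_1}\in[2/3,2].$$

Since $G_{k+1}^{-1}=H^{-1}-zz^\top/(1+t)$, the Sherman–Morrison formula and the determinant lemma give

$$G_{k+1}=H+\omega\,Hzz^\top H,\qquad\det G_{k+1}=(1+t)\,\omega\det H. \tag{10}$$

The eigenvalues of $H$ have the same signs as those of $G$, because $\|G\|<1$. Adding a positive semidefinite matrix of rank one creates at most one positive eigenvalue and destroys none. By (10), one is created exactly when $t<-1$. This proves the sign condition.

Taking traces of powers in (10) yields

$$\begin{aligned}S_1(k+1)&=T_1+\omega q_2,\\S_2(k+1)&=T_2+2\omega q_3+(\omega q_2)^2,\\S_3(k+1)&=T_3+3\omega q_4+3(\omega q_2)(\omega q_3)+(\omega q_2)^3.\end{aligned} \tag{11}$$

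We estimate the terms $\omega q_j$. The variable $\omega-1=\omega(q_1-t)$ is small. The three rules then give

$$\omega-1=(q_1-t)+(\omega-1)(q_1-t)=D_1+\mathcal N(\tau^{-1/2}),$$

and, for $j=3,4$,

$$\omega q_j=T_j+\Delta_j+(\omega-1)q_j=S_j+\mathcal N(g^j). \tag{12}$$

For $j=2$, put $J=\omega q_2-1/\tau$. We have $T_2=1/\tau+D_2+O(g^3)$, and $\tau^{-3/2}\le g^2$ by (5). Therefore

$$J=(T_2-1/\tau)+(\omega-1)T_2+\omega\Delta_2=D_2+D_1/\tau+\mathcal N(g^2). \tag{13}$$

Thus $\|J\|_{\mathcal C}=O(g^2)$. Also $J=O(g)$ on $\mathcal C$, so $J/g$ is small. By (c),

$$J^2=\mathcal N(g^3),\qquad J\omega q_3,\ J^2/\tau,\ J^3=\mathcal N(g^4).$$

By (b) and $\tau^{-2}\le g^2\tau^{-1/2}$,

$$D_1/\tau^2=\mathcal N(g^3),\qquad J/\tau^2=\mathcal N(g^4).$$

Substitute $\omega q_2=1/\tau+J$, together with (7), (12) and (13), into (11). The terms $-jS_{j+1}$ from (7) cancel, and we obtain

$$\begin{aligned}S_1(k+1)-S_1&=D_1/\tau+\mathcal N(g^2),\\S_2(k+1)-S_2&=\tau^{-2}+2D_2/\tau+\mathcal N(g^3),\\S_3(k+1)-S_3&=\tau^{-3}+3S_3/\tau+\mathcal N(g^4).\end{aligned}$$

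By (5), the increments of the three targets are $0$, $\tau^{-2}+O(g^4)$ and $\tau^{-3}+3\bar S_3/\tau+O(g^5)$. Subtracting,

$$D_j(k+1)=(1+j/\tau)D_j+\mathcal N(g^{j+1}),\qquad j=1,2,3 .$$

Divide by $g_{k+1}^j=g^j(1-1/\tau)^{-j}$. Since $(1+j/\tau)(1-1/\tau)^j=1+O(\tau^{-2})$, this proves (8).

Finally, $G-H=GH$, so (10) gives

$$v^\top(G_{k+1}-G_k)v=\big[(v^\top Hz)^2-|Hv|^2\big]+(\omega-1)(v^\top Hz)^2-v^\top GH^2v .$$

We have $|Hv|\le2|Gv|$. By Lemma 1 with $B=Hvv^\top H$, the bracket is centred with variance $O(|Gv|^4)$. The last term is $O(g|Gv|^2)$. Rules (a), (c) and (b), applied to the three terms in this order, prove (9). □

### D. Summing the steps

*Proof of Proposition 1.* If $t>0$, put $\xi_0=Mt\,v^\top Gv-1$ for the given unit vector $v$. If $t<-1$, put $\xi_0=0$. In both cases $\xi_0(0)=0$. When $t>0$, at a regular time with $|\xi_0|\le1$ we have
$$Mt|Gv|^2\le\|G\|\,Mt\,v^\top Gv=O(g).$$
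So (9) shows that (8) holds for $j=0$ as well.

Let $\Omega_0$ be the sure event, and define recursively

$$\Omega_{k+1}=\Omega_k\cap\mathcal C_k\cap\{|\xi_j(k+1)|\le1\text{ for }j=0,1,2,3\}.$$

By Lemma 2, time $k$ is regular on $\Omega_k$. Let $\chi_k$ be the indicator of $\Omega_k\cap\mathcal C_k$, and put

$$\xi_j^*=\max_{l\le L}\Big|\sum_{k<l}\chi_k\big(\xi_j(k+1)-\xi_j(k)\big)\Big| .$$

Split each summand into its conditional mean and a martingale difference. By (8) and Doob's $L^2$ inequality,

$$\|\xi_j^*\|_2\le C\sum_{k<L}g_k\tau_k^{-1/2}+C\Big(\sum_{k<L}g_k^2\Big)^{1/2}=O(\rho). \tag{14}$$

This is the origin of the exponent $2/3$: both terms are of order $n^{1/3}(M-L)^{-1/2}$.

If $\Omega_L$ fails, then either some $\xi_j^*$ exceeds $1$ or some $\Omega_k\setminus\mathcal C_k$ occurs. We bound the probability that $|\Delta_1|>1/4$ by Lemma 1, and the probability that $|\Delta_2|>g$ by Chebyshev's inequality. Writing $H_k$ for the matrix $H$ at time $k$, we get

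$$\mathbb P(\Omega_L^c)\le O(\rho^2)+\sum_{k<L}\Big(\varepsilon\,\mathbb E\big[|\operatorname{dg}H_k|^2;\Omega_k\big]+O(C_\varepsilon\tau_k^{-2})+O(g_k^2)\Big). \tag{15}$$

It remains to bound the diagonal. Apply (9) to the rows $v_i$ of $Q$, noting that

$$\sum_i|Gv_i|^4=|\operatorname{dg}(G^2)|^2\le S_4=O(g^4).$$

Thus the vector $\chi_l\operatorname{dg}(G_{l+1}-G_l)$ has conditional second moment $O(g_l^4)$, and its conditional mean has norm $O(g_l^2\tau_l^{-1/2})$. By the splitting used in (14), the sum of these vectors over $l<k$ has $L^2$ norm $O(n^{2/3}\tau_k^{-3/2})=O(g_k)$.

On $\Omega_k$ this sum equals $\operatorname{dg}(G_k-G_0)$. Moreover, $\|G_0\|_F^2=1/M$, and $\|H_k-G_k\|_F=O(g_k^2)$ on $\Omega_k$. Hence

$$\sum_{k<L}\mathbb E\big[|\operatorname{dg}H_k|^2;\Omega_k\big]\le C\sum_{k<L}\Big(\frac1M+g_k^2\Big)=O(1).$$

Now (15) gives $\mathbb P(\Omega_L^c)\le O(\varepsilon)+o(1)$ for every $\varepsilon>0$. So $\Omega_L$ holds w.h.p.

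On $\Omega_L$, apply the sign condition to $G_L=(1+t)(uI-A_L)^{-1}$. It says that $\lambda_1(A_L)<u$ if $t>0$, and that $L$ eigenvalues of $A_L$ exceed $u$ if $t<-1$. Finally, $|\xi_0(L)|\le\xi_0^*$ on $\Omega_L$, and $\xi_0^*\to0$ in probability by (14). This is the limit in (i). No bound depended on $Q$ or $v$. □

## IV. Conclusion

Consistency of the eigenrange estimator requires only that the noise eigenvalues do not leave the Marchenko–Pastur interval by more than the tolerance, and that the spikes stay outside it. For i.i.d. noise with finite fourth moment and spikes above the detection threshold, both facts follow from the recursion (8)–(9) and Doob's inequality. The same computation covers $c<1$, $c=1$ and $c>1$, as well as repeated spikes and the centring of the data.

The edge bounds obtained here are one-sided. They do not give the Tracy–Widom law, which for the largest eigenvalue is known under a slightly weaker tail condition [10]. For outward deviations and admissible vectors, they answer the question of [8] on the scale attainable by the barrier method.
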